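# ON THE HAUSDORFF DISTANCE BETWEEN AN EFFICIENT SET AND A DISCRETIZATION IN RANDOM POSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the error made when a multi-objective problem in $q$ variables is solved over a design with dispersion $t$. For two spherical quadratic objectives, the worst-case Hausdorff distance between the true and discretized efficient sets is known to have order $\sqrt t$. We keep the design arbitrary, but either give the objectives random linear terms with bounded density or rotate and shift the design at random. For two smooth, strongly convex objectives with an interior efficient set, we prove that the distance exceeds $h$ with probability $O(t^q/h^{q+3})$. Its expectation is therefore $O(t^{q/(q+3)})$, which improves on $\sqrt t$ when $q\ge4$. For two spherical objectives we prove matching lower bounds: the largest expected distance over all designs has order $t^{\max\{1/2,\,q/(q+3)\}}$. In that case we also find the exact worst-case error in the objective space, which has order $t$.

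## 1 INTRODUCTION

Let $1\le k\le q-1$, and consider a simulation optimization problem with $k+1$ objectives on a compact set $\mathcal X\subset\mathbb R^q$:

$$\text{Problem } M:\quad \text{minimize } f(x)=(f_1(x),\dots,f_{k+1}(x))\quad\text{s.t.}\quad x\in\mathcal X .$$

A point $z$ dominates $x$ if $f(z)\le f(x)$ componentwise and $f(z)\ne f(x)$. The non-dominated feasible points form the efficient set $\mathcal E$, and $\mathcal P=f(\mathcal E)$ is the Pareto set. We write $B(x,r)$ for the closed Euclidean ball, $d(\mathcal A,\mathcal B)=\sup_{a\in\mathcal A}\inf_{b\in\mathcal B}\|a-b\|$, and $\mathbb H(\mathcal A,\mathcal B)=\max\{d(\mathcal A,\mathcal B),d(\mathcal B,\mathcal A)\}$.

A basic solution method replaces $\mathcal X$ by a finite subset $\mathcal X_m$, whose *dispersion* is $d(\mathcal X,\mathcal X_m)$. It estimates $f$ from $n$ replications per point and returns the set $\hat{\mathcal E}_m(n)$ of points whose estimates are non-dominated. With exact values it would return the efficient set $\mathcal E_m$ of $\mathcal X_m$, with image $\mathcal P_m$. Our subject is the discretization error $\mathbb H(\mathcal E,\mathcal E_m)$.

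Ondes and Hunter (2021) maximize this error over all designs of a given dispersion, so the design may be fitted to the location of $\mathcal E$. In practice the design is chosen before that location is known. We ask how large the error can be when the design is still arbitrary but its position relative to the problem is random.

For $\lambda$ in the probability simplex of $\mathbb R^{k+1}$, let $f_\lambda=\sum_i\lambda_if_i$.

**Assumption 1** There are positive constants $\mu,L,G,r_0$ such that:

1. Each $f_i:\mathbb R^q\to\mathbb R$ is $C^2$, with $\mu I\preceq\nabla^2f_i\preceq LI$ on $\mathbb R^q$ and $\|\nabla f_i\|\le G$ on $\mathcal X$.
2. For every $\lambda$, the minimizer $x_\lambda$ of $f_\lambda$ over $\mathbb R^q$ satisfies $B(x_\lambda,r_0)\subset\mathcal X$.

We call the problem *spherical* if $k=1$ and $f_i(x)=b_i+a_i\|x-x_i^*\|^2$, with $a_i>0$ and $\ell:=\|x_1^*-x_2^*\|>0$. Then $\mathcal E$ is the segment from $x_1^*$ to $x_2^*$.

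**Assumption 2** We have $0<t\le r_0$, and one of the following models applies.

- **(A) Random problem.** Here $f_i(x)=f_i^0(x)+\langle v_i,x\rangle$, where the $f_i^0$ are fixed and $(v_1,\dots,v_{k+1})$ has a bounded density. Assumption 1 holds almost surely with fixed constants. A *$t$-design* is any fixed finite set $\mathcal X_m\subset\mathcal X$ with dispersion at most $t$.
- **(B) Random placement.** The problem is fixed. A *$t$-design* is any locally finite set $\mathcal Y\subset\mathbb R^q$ with $d(\mathbb R^q,\mathcal Y)\le t$. We use $\mathcal X_m=\mathcal X\cap Q(\mathcal Y+u)$, where $Q$ is a uniformly random rotation and $u$ is independent and uniform on $B(0,1)$.

For spherical problems, model (A) amounts to giving $(x_1^*,x_2^*)$ a bounded density. Model (A) is in the spirit of smoothed analysis (see Röglin 2020). Model (B) adds a rotation to the random shift of Cranley and Patterson (1976).

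Throughout, $c$ and $C$ are positive constants whose values may change. They may depend on $q$, $k$, $\mathcal X$, the constants in Assumption 1, and the problem or its distribution. They never depend on $t$, on the threshold $h$, or on the design.

## 2 THE MAIN RESULT

For spherical problems, Ondes and Hunter (2021) show that the least upper bound on $\mathbb H(\mathcal E,\mathcal E_m)$ is $\sqrt{t\ell+t^2}$, and deduce $\mathbb H(\mathcal P,\mathcal P_m)=O(\sqrt t)$. They attribute the one-sided bound $d(\mathcal E,\mathcal E_m)\le t$ to Pardalos et al. (2017). Ondes and Hunter (2023) obtain $O(\sqrt t)$ in both spaces for bi-objective convex quadratic problems. Ondes and Hunter (2025) treat more general objectives using a different performance indicator. We are not aware of an earlier bound that improves the exponent $1/2$ for arbitrary designs in random position.

**Theorem 1** Let Assumptions 1 and 2 hold.

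(a) For every $t$-design and every $h>0$,
$$\mathrm P\{\mathbb H(\mathcal E,\mathcal E_m)>h\}\le C\,\frac{t^q}{h^{q+3k}}.$$

(b) Suppose the problem is spherical. For all sufficiently small $t$ and all $0<h\le c\sqrt t$, there is a $t$-design with
$$\mathrm P\{\mathbb H(\mathcal E,\mathcal E_m)>h\}\ge c\,\min\Big\{1,\frac{t^q}{h^{q+3}}\Big\}.$$

With two objectives and $q\ge4$, an error of the worst-case order $\sqrt t$ thus has probability $O(t^{(q-3)/2})$, whatever the design. To state the consequences of Theorem 1, put
$$\gamma=\frac{q}{q+3k}.$$
This exponent exceeds $1/2$ exactly when $q>3k$, and it tends to $1$ as $q\to\infty$ with $k$ fixed.

**Corollary 2** Under Assumptions 1 and 2, every $t$-design satisfies $\mathrm E[\mathbb H(\mathcal E,\mathcal E_m)]\le Ct^\gamma$. If the problem is spherical, then as $t\to0$,
$$\sup_{t\text{-designs}}\mathrm E[\mathbb H(\mathcal E,\mathcal E_m)]=\Theta\big(t^{\max\{1/2,\ q/(q+3)\}}\big).$$

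Up to a logarithm, the upper bound also holds almost surely along any fixed sampling sequence.

**Corollary 3** Let Assumption 1 and model (A) hold. Fix a dense sequence in $\mathcal X$, let $\mathcal X_m$ be its first $m$ points, and let $t_m$ be their dispersion. For each $\alpha>1/(q+3k)$, almost surely,
$$\mathbb H(\mathcal E,\mathcal E_m)=O\big(t_m^\gamma\log^\alpha(1/t_m)\big)\quad\text{as } m\to\infty.$$

The improved discretization term persists when the objectives are estimated.

**Corollary 4** Let Assumptions 1 and 2 hold, and let $\varepsilon$ be the largest absolute estimation error over all objectives and all points of $\mathcal X_m$. Then every $t$-design satisfies
$$\mathrm E[\mathbb H(\mathcal E,\hat{\mathcal E}_m(n))]\le C\big(t^\gamma+\mathrm E[\sqrt\varepsilon\,]\big).$$

In the objective space, the $O(\sqrt t)$ bound for spherical problems can be improved without randomness.

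**Proposition 5** Fix a spherical problem satisfying Assumption 1, label the objectives so that $a_1\le a_2$, and let $0<t\le r_0$. The least upper bound on $\mathbb H(\mathcal P,\mathcal P_m)$ over all $\mathcal X_m$ with dispersion at most $t$ is
$$t\sqrt{a_1^2t^2+a_2^2(2\ell+t)^2}.$$

The proof of Theorem 1(a) shows that a non-dominated point far from $\mathcal E$ forces a gap in a projection of the nearby design points. To show that such gaps are rare, we use two known ideas. One is the Fourier approach to projections (Kaufman 1968; Peres and Schlag 2000). The other is the separation of high and low frequencies (Roth 1972; Guth et al. 2019; Cohen et al. 2023). Cohen et al. also observe that grids are extremal for the planar high–low inequality. Our lower bound for $q\ge3$ uses projective images of random lattices, which spread the gaps over many directions.

## 3 PROOF OF THE UPPER BOUND

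We begin with standard facts about strongly convex objectives.

**Lemma 6** Under Assumptions 1 and 2:

(i) For every $x$ there is a $\lambda$ with $f_i(x_\lambda)\le f_i(x)-\frac\mu2\|x-x_\lambda\|^2$ for all $i$. Moreover, $\mathcal E$ is the set of all $x_\lambda$.

(ii) $\|x_\lambda-x_{\lambda'}\|\le(G/\mu)\|\lambda-\lambda'\|_1$.

(iii) $d(\mathcal E,\hat{\mathcal E}_m(n))^2\le(Lt^2+4\varepsilon)/\mu$. In particular, $d(\mathcal E,\mathcal E_m)\le t\sqrt{L/\mu}$.

*Proof.* (i) Let $y$ minimize $\max_i(f_i(y)-f_i(x))$ over $\mathbb R^q$. Optimality gives a $\lambda$ supported on the maximizing indices with $\nabla f_\lambda(y)=0$. Hence $y=x_\lambda$, and the maximum equals $f_\lambda(x_\lambda)-f_\lambda(x)\le-\frac\mu2\|x-x_\lambda\|^2$. Since $x_\lambda$ is feasible, an efficient $x$ must equal $x_\lambda$. Conversely, the unique minimizer of $f_\lambda$ is efficient.

(ii) We have $\mu\|x_\lambda-x_{\lambda'}\|\le\|\nabla f_\lambda(x_{\lambda'})\|=\|\sum_i(\lambda_i-\lambda_i')\nabla f_i(x_{\lambda'})\|$.

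(iii) Take $\tilde x\in\mathcal X_m$ within $t$ of $x_\lambda$. Some $z\in\hat{\mathcal E}_m(n)$ has estimates no larger than those of $\tilde x$. Then $\frac\mu2\|z-x_\lambda\|^2\le f_\lambda(z)-f_\lambda(x_\lambda)\le\frac L2t^2+2\varepsilon$. ∎

Let $\sigma$ be the rotation-invariant probability measure on the $k$-dimensional subspaces $W$ of $\mathbb R^q$, and let $P_W$ denote orthogonal projection. Say that $W$ has a *$\delta$-gap* for a set $\mathcal Y$ if there is a $w\in W$ with $\|w\|\le1/4$ such that
$$\|P_Wy-w\|>\delta\quad\text{for all }y\in\mathcal Y\cap B(0,2).$$

**Lemma 7** Let $\mathcal Y$ be locally finite with $d(\mathbb R^q,\mathcal Y)\le\tau$, and let $0<\delta\le1$. Then
$$\sigma\{W: W\text{ has a }\delta\text{-gap for }\mathcal Y\}\le C\tau^q\delta^{-2k},$$
where $C$ depends only on $q$ and $k$.

*Proof.* It suffices to treat $\tau,\delta\le\epsilon_0$, for a constant $\epsilon_0\le1/2$ chosen below. Indeed, the claim is trivial for $\tau>\epsilon_0$, and a $\delta$-gap with $\delta>\epsilon_0$ is also an $\epsilon_0$-gap.

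*A measure on $\mathcal Y$.* Fix a smooth radial probability density $\chi$ on $\mathbb R^q$, supported in $B(0,1)$ and positive on $B(0,3/4)$. Identifying $W$ isometrically with $\mathbb R^k$, the marginal $\chi_W$ is a bounded Lipschitz function that does not depend on $W$. It is at least some $2c_1>0$ on $B(0,1/2)$.

Let $T:\mathbb R^q\to\mathcal Y$ be a Borel nearest-point map, and let $\nu$ be the image of $\chi(x)\,dx$ under $T$. Since $\|Tx-x\|\le\tau$, the measure $\nu$ is supported on $\mathcal Y\cap B(0,2)$, and $\nu(B(x,r))\le C(r+\tau)^q$ for all $x$ and $r$.

Write $\hat\nu(\omega)=\int e^{-2\pi i\langle\omega,x\rangle}d\nu(x)$. Majorize the indicator of $B(0,R)$ by $e^\pi e^{-\pi\|\omega\|^2/R^2}$. This gives, for every $R>0$,
$$\int_{\|\omega\|\le R}|\hat\nu|^2\le e^\pi R^q\iint e^{-\pi R^2\|x-y\|^2}d\nu(x)\,d\nu(y)\le C(1+R\tau)^q, \tag{1}$$
where the last step sums over shells of width $1/R$.

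Fix a smooth radial probability density $\phi$ on $\mathbb R^k$ supported in $B(0,1/2)$. Fix also a radial Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $B(0,1)$. Write $\phi_s=s^{-k}\phi(\cdot/s)$, and similarly for $\psi$. Let $\nu_W$ be the image of $\nu$ under $P_W$. For a constant $K\ge1$, put $s=K\tau$ and
$$\Gamma_W=\nu_W*\phi_\delta,\qquad \Gamma_W^{\rm lo}=\Gamma_W*\psi_s,\qquad \Gamma_W^{\rm hi}=\Gamma_W-\Gamma_W^{\rm lo}.$$

*Low frequencies.* Since $\|Tx-x\|\le\tau\le s$, the mean value theorem gives, for all $w\in W$,
$$|\nu_W*\psi_s(w)-\chi_W*\psi_s(w)|\le\frac{C\tau}{s^{k+1}}\int_W\Big(1+\frac{\|w-w'\|}{s}\Big)^{-k-1}\chi_W(w')\,dw'\le\frac CK .$$
Also $|\chi_W*\psi_s*\phi_\delta-\chi_W|\le C(s+\delta)$, because $\chi_W$ is Lipschitz and both kernels have integral one. Choose $K$ large and then $\epsilon_0$ small. For every $W$ we obtain
$$\Gamma_W^{\rm lo}\ge c_1\quad\text{on } W\cap B(0,1/2). \tag{2}$$

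*High frequencies.* The Fourier transform of $\nu_W$ is the restriction of $\hat\nu$ to $W$. For $g\ge0$, polar coordinates and rotation invariance give
$$\int\!\!\int_Wg(\omega)\,d\omega\,d\sigma(W)=C\int_{\mathbb R^q}g(\omega)\|\omega\|^{k-q}\,d\omega .$$
By Plancherel's theorem and the decay of $\hat\phi$,
$$\int\|\Gamma_W^{\rm hi}\|_2^2\,d\sigma(W)\le C\int_{\|\omega\|\ge1/s}|\hat\nu(\omega)|^2\,\frac{\|\omega\|^{k-q}}{(1+\delta\|\omega\|)^{2k}}\,d\omega .$$
Split the last integral into shells $R\le\|\omega\|<2R$ with $R=2^j/s$, $j\ge0$. Since $R\tau\ge1/K$, inequality (1) yields
$$\int\|\Gamma_W^{\rm hi}\|_2^2\,d\sigma(W)\le C\tau^q\sum_R\frac{R^k}{(1+\delta R)^{2k}}\le C\tau^q\delta^{-k}. \tag{3}$$

If $W$ has a $\delta$-gap at $w$, then $\Gamma_W$ vanishes on $W\cap B(w,\delta/2)$. By (2), $\|\Gamma_W^{\rm hi}\|_2^2\ge c\delta^k$. Markov's inequality and (3) finish the proof. ∎

*Proof of Theorem 1(a).* Let $\mathcal A_h$ be the following event: there is an $x\in\mathcal X$ with $d(x,\mathcal E)>h$ such that no $z\in\mathcal X_m$ satisfies $f_i(z)\le f_i(x)-\mu h^2/4$ for all $i$. We prove
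$$\mathrm P(\mathcal A_h)\le Ct^qh^{-q-3k}. \tag{4}$$

We may assume $h\le\ell_1:=\operatorname{diam}\mathcal X$. Put $r=c_2h$, where $c_2>0$ satisfies $c_2^2(G+4L)\le\mu/4$ and $c_2\ell_1\le\min\{1,r_0/2\}$.

In model (A), let $\mathcal Y$ be the union of $\mathcal X_m$ and a maximal $t$-separated subset of $\mathbb R^q\setminus\mathcal X$, and set $Q=I$ and $u=0$. In both models we now have $d(\mathbb R^q,\mathcal Y)\le t$ and $\mathcal X_m=\mathcal X\cap Q(\mathcal Y+u)$.

Let $\mathcal G$ be the Borel set of pairs $(x,W)$ such that $W$ has an $r$-gap for $(\mathcal Y-x)/r$. Lemma 7 with $\tau=t/r$ and $\delta=r$ gives
$$\sigma\{W:(x,W)\in\mathcal G\}\le Ct^qh^{-q-2k}\quad\text{for every }x. \tag{5}$$

*Step 1: the event $\mathcal A_h$ produces a gap.* By Lemma 6(ii), there is a nonrandom set $\mathcal N$ of at most $Ch^{-k}$ weights such that every $\lambda$ has some $\lambda'\in\mathcal N$ with $\|x_\lambda-x_{\lambda'}\|\le r/4$. For $\lambda'\in\mathcal N$, let $W_{\lambda'}$ be a $k$-dimensional subspace containing
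$$g_i=\nabla f_i(x_{\lambda'})-\nabla f_{k+1}(x_{\lambda'}),\qquad i=1,\dots,k.$$
Because $\nabla f_{k+1}(x_{\lambda'})=-\sum_{i\le k}\lambda_i'g_i$, this subspace contains all $k+1$ gradients at $x_{\lambda'}$.

Suppose $x$ witnesses $\mathcal A_h$. Take $\lambda$ from Lemma 6(i), so that $f_i(x_\lambda)\le f_i(x)-\mu h^2/2$ for all $i$. Take the corresponding $\lambda'\in\mathcal N$ and write $W=W_{\lambda'}$.

Suppose some $z\in Q(\mathcal Y+u)$ satisfied $\|z-x_{\lambda'}\|\le2r$ and $\|P_W(z-x_\lambda)\|\le r^2$. Then $z\in\mathcal X_m$ and $\|z-x_\lambda\|\le9r/4$, so for all $i$,
$$\begin{aligned}f_i(z)-f_i(x_\lambda)&\le\langle\nabla f_i(x_{\lambda'}),z-x_\lambda\rangle+L\|x_\lambda-x_{\lambda'}\|\,\|z-x_\lambda\|+\tfrac L2\|z-x_\lambda\|^2\\&\le(G+4L)r^2\le\mu h^2/4 .\end{aligned}$$
This contradicts the choice of $x$. Hence $W$ has an $r$-gap for $(Q(\mathcal Y+u)-x_{\lambda'})/r$, at $w=P_W(x_\lambda-x_{\lambda'})/r$. Equivalently,
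$$(Q^\top x_{\lambda'}-u,\ Q^\top W_{\lambda'})\in\mathcal G. \tag{6}$$

*Step 2: the law of the pair in (6).* Fix $\lambda'$. We claim that this law is at most $C\,dx\otimes\sigma$, with $x$ restricted to a fixed bounded set.

In model (B), $Q^\top W_{\lambda'}$ has law $\sigma$, and given $Q$ the first coordinate is uniform on a unit ball. The claim follows.

In model (A), the linear map
$$v\mapsto\Big(\sum_i\lambda_i'v_i,\ v_1-v_{k+1},\dots,v_k-v_{k+1}\Big)$$
preserves volume. Furthermore,
$$\sum_i\lambda_i'v_i=-\nabla f^0_{\lambda'}(x_{\lambda'}),\qquad v_i-v_{k+1}=g_i-\nabla f_i^0(x_{\lambda'})+\nabla f^0_{k+1}(x_{\lambda'}).$$
Thus $(x_{\lambda'},g_1,\dots,g_k)\mapsto v$ is a $C^1$ diffeomorphism whose Jacobian determinant has absolute value $\det\nabla^2f^0_{\lambda'}(x_{\lambda'})\le L^q$. So $(x_{\lambda'},g_1,\dots,g_k)$ has a density bounded by $C$ and supported in $\mathcal X\times B(0,2G)^k$. The span of $k$ independent uniform points of $B(0,2G)$ has law $\sigma$, which proves the claim.

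By (5) and the claim, (6) has probability at most $Ct^qh^{-q-2k}$. A union bound over $\mathcal N$ proves (4).

Finally, $d(\mathcal E_m,\mathcal E)>h$ implies $\mathcal A_h$. If $h\ge t\sqrt{L/\mu}$, part (a) follows from (4) and Lemma 6(iii). Otherwise $t^qh^{-q-3k}\ge(\mu/L)^{q/2}\ell_1^{-3k}$, and part (a) holds after enlarging $C$. ∎

## 4 PROOF OF THE LOWER BOUND

In this section the problem is spherical. Choose $\ell_0>0$ with $\mathrm P\{\ell\ge\ell_0\}\ge1/2$. Until the last step we fix a problem with $\ell_0\le\ell\le\ell_1=\operatorname{diam}\mathcal X$, and all estimates are uniform over such problems. Put
$$\theta=(x_2^*-x_1^*)/\ell,\qquad A=400/\ell_0,\qquad c_0=(40qA)^{-1/2}.$$
For each $y\in\mathcal E$, some $f_\lambda$ is an increasing affine function of $\|\cdot-y\|^2$. Therefore
$$f(z)\le f(z_0)\quad\Longrightarrow\quad\|z-y\|\le\|z_0-y\|\ \text{ for all }y\in\mathcal E. \tag{7}$$

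The next lemma shows that an isolated, slightly tilted layer of design points contains a non-dominated point away from $\mathcal E$.

**Lemma 8** Let $h$ be sufficiently small. Let $p$ be a point whose projection $y$ onto the line through $\mathcal E$ lies in the middle third of $\mathcal E$, with $2h\le\|p-y\|\le4h$. Let $\Pi$ be the hyperplane through $p$ with normal $\mathbf n=(p-x_1^*)/\|p-x_1^*\|$. Suppose a locally finite set $\mathcal Y$ satisfies:

(i) some $z_0\in\mathcal Y\cap\Pi$ has $\|z_0-p\|\le h/2$;

(ii) every point of $\mathcal Y\cap B(p,9h)$ within distance $Ah^2$ of $\Pi$ lies on $\Pi$.

Then some point $z$ that is non-dominated in $\mathcal Y$ satisfies $h<d(z,\mathcal E)\le5h$.

*Proof.* By (7), the points $z\in\mathcal Y$ with $f(z)\le f(z_0)$ lie in $B(y,4.5h)\subset B(p,9h)$. There are finitely many, so we may choose one, $z$, that is non-dominated in $\mathcal Y$. Expanding $f_1(z)\le f_1(z_0)$ gives
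$$\|z-p\|^2+2\|p-x_1^*\|\,\langle\mathbf n,z-p\rangle\le\|z_0-p\|^2\le h^2/4. \tag{8}$$
As $\|p-x_1^*\|\ge\ell/3$, this implies $\langle\mathbf n,z-p\rangle\le Ah^2$.

Write $x_2^*-p=s\mathbf n+b$ with $b\perp\mathbf n$. Then $\|b\|=\ell\|p-y\|/\|p-x_1^*\|\le12h$, and $s\ge\ell/4$ for small $h$. From $f_2(z)\le f_2(z_0)$ we get
$$s-\langle\mathbf n,z-p\rangle\le\|x_2^*-z\|\le\|x_2^*-z_0\|\le\sqrt{s^2+(13h)^2}\le s+Ah^2 .$$
Thus $z\in\Pi$ by (ii). Now (8) gives $\|z-p\|\le h/2$, so $1.5h\le d(z,\mathcal E)\le4.5h$. ∎

We use two published results on lattices. Let $\Lambda^*$ denote the dual of a lattice $\Lambda$. A nonzero lattice vector is *primitive* if it is not an integer multiple of a shorter lattice vector.

*Transference* (Banaszczyk 1993). If $\Lambda$ has rank $j$ and every nonzero vector of $\Lambda^*$ has length at least $R$, then every point of the span of $\Lambda$ is within $j/(2R)$ of $\Lambda$.

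*Mean values* (Siegel 1945; Rogers 1955). Let $q\ge3$, and let $\Lambda^*$ have the $\mathrm{SL}_q(\mathbb R)$-invariant probability distribution on lattices of covolume $N$. For nonnegative Borel functions of one and two vectors, respectively,
$$\mathrm E\sum_{\omega\in\Lambda^*\text{ primitive}}g(\omega)=\frac{1}{\zeta(q)N}\int g,\qquad \mathrm E\sum_{\substack{\omega,\eta\in\Lambda^*\\ \text{linearly independent}}}g(\omega,\eta)=\frac1{N^2}\iint g. \tag{9}$$
Here $\zeta$ is the Riemann zeta function. Second-moment arguments based on (9) are standard; see Athreya and Margulis (2009).

*Proof of Theorem 1(b).* The probability in question is nonincreasing in $h$. It therefore suffices to treat
$$h=c_0\sqrt t\quad(q=2),\qquad c_0t^{q/(q+3)}\le h\le c_0\sqrt t\quad(q\ge3). \tag{10}$$
In these ranges, $h$ and $t/h$ tend to zero uniformly as $t\to0$. We construct a random set $\mathcal Y$ whose law depends on the problem only through $\ell_0$ and $\ell_1$.

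*Step 1: cells.* Put $D=28A\ell_1h$, so that $D\ge200h$. Translate the grid $D\mathbb Z^q$ by a uniform vector in $[0,D]^q$. The open ball of radius $D/4$ around a grid point $o$ is a *cell*. Call it *active* if $o$ is within $h$ of $x_1^*+a\theta$ for some $a\in[0.4\ell,0.6\ell]$. The number $J$ of active cells satisfies
$$J\le C/h,\qquad \mathrm E[J]\ge c\,h^{q-1}/D^q\ge c/h. \tag{11}$$

For each active cell, fix such an $a$ and a unit vector $\mathbf n_0$ making an acute angle with $\theta$ whose sine is $3h/a$. Call a hyperplane *admissible* for this cell if it has the form
$$\Pi=\{x:\langle\mathbf n,x-o\rangle=Ds\},\qquad\|\mathbf n\|=1,\quad\|\mathbf n-\mathbf n_0\|\le\frac h{2\ell_1},\quad|s|\le\frac17 .$$

Let $p$ be the projection of $x_1^*$ onto an admissible $\Pi$. Then $p=x_1^*+(a+O(h))\mathbf n$, and the sine of the angle between $\mathbf n$ and $\theta$ lies in $[2.5h/a,3.5h/a]$. So for small $h$, the point $p$ is positioned as Lemma 8 requires. Moreover, $o$ is within $4.5h$ of the line $x_1^*+\mathbb R\mathbf n$. Hence $\|p-o\|\le D/7+4.5h$, and $B(p,9h)$ lies inside the cell.

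Say that an active cell *succeeds* if conditions (i) and (ii) of Lemma 8 hold for some admissible hyperplane. In Steps 2–5 we fill cells using independent random choices, so that each point of a filled cell is within $t$ of a design point. We complete $\mathcal Y$ with a maximal $t$-separated subset of the complement of the filled cells. Then $\mathcal Y$ is locally finite and $d(\mathbb R^q,\mathcal Y)\le t$.

*Step 2: the case $q=2$.* Fill each cell with a uniformly rotated square grid of mesh $t/4$ through $o$. For an active cell, with probability at least $ch$, some grid axis $\mathbf n$ is within $h/(2\ell_1)$ of $\mathbf n_0$. The grid line through $o$ normal to $\mathbf n$ is then admissible. Since $Ah^2<t/4\le h/2$, the cell succeeds.

*Step 3: the construction for $q\ge3$.* Choose $\mathbf e$ uniformly from the first two coordinate vectors, once for all cells. Define
$$\Phi(z)=\frac z{1+\langle\mathbf e,z\rangle},\qquad\Phi^{-1}(w)=\frac w{1-\langle\mathbf e,w\rangle}.$$
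The map $\Phi$ sends $B(0,1/4)$ into $B(0,1/3)$, and $\Phi^{-1}$ is 4-Lipschitz on $B(0,1/2)$. Put
$$R=5qD/t,\qquad N=8\operatorname{vol}B(0,R).$$
Then $N$ is a constant multiple of $(h/t)^q$, and $N\ge ch^{-3}$ by (10).

For each cell, draw an independent lattice $\Lambda^*$ of covolume $N$ as in (9), with dual $\Lambda$. If every nonzero vector of $\Lambda^*$ has length at least $R$, fill the cell with
$$\{o+Dz:\ \|z\|<1/4,\ \Phi(z)\in\Lambda\}.$$
Otherwise leave it unfilled.

In a filled cell, transference gives $d(\mathbb R^q,\Lambda)\le\varrho:=t/(10D)$, and $\varrho$ is small. Given $\|z\|<1/4$, choose $z'$ within $5\varrho$ of $z$ with $\|z'\|\le1/4-5\varrho$. Then choose $w\in\Lambda$ within $\varrho$ of $\Phi(z')$. The point $\Phi^{-1}(w)$ has norm less than $1/4$ and is within $9\varrho$ of $z$. As $9\varrho D\le t$, the cell is covered as required.

*Step 4: finding a good dual vector.* With probability at least $1/2$ we have $|\langle\mathbf e,\theta\rangle|\le1/\sqrt2$. Condition on such an $\mathbf e$ and on the translation, and consider an active cell. Put $\rho=4\ell_1/h$ and
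$$S=\{s_1\mathbf n_0+s_2\mathbf e+b:\ \rho\le s_1\le2\rho,\ |s_2|\le\rho/8,\ b\perp\mathbf n_0,\mathbf e,\ \|b\|\le1/2\}.$$
For small $h$, the sine of the angle between $\mathbf n_0$ and $\mathbf e$ is at least $1/2$. So $\operatorname{vol}S$ has order $\rho^2$, and $\kappa:=\operatorname{vol}(S)/N$ satisfies
$$c\,t^qh^{-q-2}\le\kappa\le Ch\le1. \tag{12}$$
Every $\omega\in S$ satisfies $\|\omega\|\le3\rho$ and $\langle\omega,\mathbf n_0\rangle\ge7\rho/8\ge R$. The last inequality is equivalent to $h\le c_0\sqrt t$.

For $\omega\in S$, define
$$\mathcal K(\omega)=B(0,R)\ \cup\ \big\{\eta:\ |\langle\eta,\omega\rangle|\le\tfrac12\|\omega\|^2,\ \ d(\eta,\mathbb R\omega)\le4qD/h\big\}.$$
Since $D/h$ is constant and $N\ge ch^{-3}$, we have $\operatorname{vol}\mathcal K(\omega)\le N/8+C\rho\le N/4$ for small $h$.

Call $\omega\in S\cap\Lambda^*$ *good* if it is primitive and $\mathcal K(\omega)$ contains no vector of $\Lambda^*$ linearly independent of $\omega$. Let $Z$ be the number of good vectors. Distinct primitive vectors in $S$ are linearly independent, because $S\cap(-S)=\emptyset$. Hence (9) gives
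$$\mathrm E[Z]\ge\frac\kappa{\zeta(q)}-\frac\kappa4\ge\frac\kappa2,\qquad\mathrm E[Z^2]\le\kappa+\kappa^2\le2\kappa .$$
By the Cauchy–Schwarz inequality, $\mathrm P\{Z>0\}\ge\kappa/8$.

*Step 5: a good vector makes the cell succeed.* Let $\omega=s_1\mathbf n_0+s_2\mathbf e+b$ be good. Every nonzero vector of $\Lambda^*$ is either an integer multiple of $\omega$ or lies outside $B(0,R)$. Since $\|\omega\|\ge R$, the cell is filled.

Let $j$ be an integer nearest to $s_2$, and put
$$\omega'=\omega-j\mathbf e,\qquad\mathbf n=\omega'/\|\omega'\|,\qquad s=j/\|\omega'\|.$$
Since $\|\omega'-s_1\mathbf n_0\|\le1$, we have $\|\mathbf n-\mathbf n_0\|\le2/\rho=h/(2\ell_1)$. For small $h$ we also have $\|\omega'\|\le3\rho$ and $|s|\le1/7$. So $\mathbf n$ and $s$ define an admissible hyperplane $\Pi$. For $x=o+Dz$ in the cell,
$$\langle\omega,\Phi(z)\rangle-j=\frac{\|\omega'\|}{D(1+\langle\mathbf e,z\rangle)}\,\big(\langle\mathbf n,x-o\rangle-Ds\big). \tag{13}$$
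At a design point, the left side is an integer. Each design point in the cell therefore lies on $\Pi$ or at distance at least $D/(4\rho)=\frac74Ah^2$ from it. This proves condition (ii).

Since $\omega$ is primitive, $\{w\in\Lambda:\langle\omega,w\rangle=j\}$ is a translate of the lattice $\Lambda\cap\omega^\perp$, which has rank $q-1$. The dual of that lattice is the orthogonal projection of $\Lambda^*$ onto $\omega^\perp$. Every nonzero vector of this projection is longer than $4qD/h$. Otherwise, subtracting an integer multiple of $\omega$ from a preimage would give a vector of $\Lambda^*$ in $\mathcal K(\omega)$ independent of $\omega$.

By transference, every point of the hyperplane $\{\langle\omega,\cdot\rangle=j\}$ is within $h/(8D)$ of a point $w\in\Lambda$ on that hyperplane. Apply this to $\Phi((p-o)/D)$, which lies on the hyperplane by (13). Then $z_0=o+D\Phi^{-1}(w)$ is within $h/2$ of $p$. It is thus a design point of the cell, and it lies on $\Pi$ by (13). This proves condition (i).

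*Step 6: combining the cells.* Condition on the translation and, for $q\ge3$, on a favorable $\mathbf e$. By Steps 2, 4 and 5 and by (12), the active cells carry independent events that imply success, each of probability at least
$$\kappa_0=c\,h\min\{1,t^qh^{-q-3}\}.$$
By (11), we may decrease $c$ so that $\kappa_0J\le1$. At least one of these events then occurs with probability at least $1-(1-\kappa_0)^J\ge\kappa_0J/2$.

Now average using (11), and apply Lemma 8. With probability at least $c\min\{1,t^qh^{-q-3}\}$, the set $\mathcal Y$ has a non-dominated point $z$ with $h<d(z,\mathcal E)\le5h$.

This holds for every pair of minimizers with $\ell_0\le\ell\le\ell_1$. Average over $(x_1^*,x_2^*)$ in model (A), or over $(Q^\top x_1^*-u,\,Q^\top x_2^*-u)$ in model (B). By Fubini's theorem, some fixed realization of $\mathcal Y$ achieves at least half of the same bound, with probability now taken in the model. For small $t$ we have $5h<r_0-t$, so the resulting point is feasible. This finishes model (B).

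In model (A), take $\mathcal X_m$ to be $\mathcal Y\cap\mathcal X$ together with a finite $t$-dense subset of $\{x\in\mathcal X:B(x,t)\not\subset\mathcal X\}$. Its dispersion is at most $t$. The added points are farther than $r_0-t>5h$ from $\mathcal E$, so by (7) they cannot dominate $z$. Hence $z\in\mathcal E_m$. ∎

## 5 PROOFS OF THE REMAINING STATEMENTS

*Proof of Proposition 5.* Write $y_s=x_1^*+s\theta$ for $s\in[0,\ell]$. For $z\in\mathcal E_m$, put $r_i=\|z-x_i^*\|$ and
$$\Delta=(r_1+r_2-\ell)/2\ge0,\qquad s=r_1-\Delta\in[0,\ell].$$
Then $r_1=s+\Delta$ and $r_2=\ell-s+\Delta$. If $\Delta>t$, a design point within $t$ of $y_s$ would dominate $z$. Thus $\Delta\le t$. Conversely, by (7), each $y_s$ is within $t$ of some $z\in\mathcal E_m$.

In either direction we obtain a pair $(z,y_s)$ with $|r_1-s|\le t$ and $|r_2-(\ell-s)|\le t$. Consequently,
$$\|f(z)-f(y_s)\|^2\le a_1^2t^2(2s+t)^2+a_2^2t^2(2\ell-2s+t)^2 .$$
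The right side is convex in $s$. As $a_1\le a_2$, its maximum on $[0,\ell]$ is at $s=0$. This proves the upper bound.

For sharpness, let $0<t'<t$ and $z=x_1^*-t'\theta$. Let $\mathcal X_m$ consist of $z$ and a finite $(t-t')/2$-dense subset of $\mathcal X\setminus B(x_1^*,t')$. Its dispersion is at most $t$. The point $z$ uniquely minimizes $f_1$ on $\mathcal X_m$, so $z\in\mathcal E_m$.

Put $U=2\ell t'+t'^2$. Using $2\ell s-s^2\ge s^2$, $U\ge t'^2$ and $a_2\ge a_1$, we get
$$\|f(z)-f(y_s)\|^2=a_1^2(t'^2-s^2)^2+a_2^2(U+2\ell s-s^2)^2\ge a_1^2t'^4+a_2^2U^2$$
for every $s\in[0,\ell]$. Let $t'\uparrow t$. ∎

*Proof of Corollary 2.* Integrating $\min\{1,Ct^qh^{-q-3k}\}$ over $h>0$ gives $Ct^\gamma$.

For spherical problems, the bound of Ondes and Hunter (2021) also holds in both models. Indeed, the argument for $\Delta\le t$ above uses only design points within $t$ of $\mathcal E$, and
$$\|z-y_s\|^2=\Big(1-\frac s\ell\Big)r_1^2+\frac s\ell\,r_2^2-s(\ell-s)=\Delta^2+\frac{4\Delta s(\ell-s)}\ell\le t^2+t\ell .$$
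This supplies the upper bound for $q=2$. The lower bound follows from Theorem 1(b) with $h=c\,t^{\max\{1/2,\,q/(q+3)\}}$. ∎

*Proof of Corollary 3.* Let $m_j$ be the first index with $t_{m_j}\le2^{-j}$, and let $h_j=2^{-j\gamma}j^\alpha$. For large $j$, inequality (4) bounds the probability of $\mathcal A_{h_j}$ for the design $\mathcal X_{m_j}$ by $Cj^{-\alpha(q+3k)}$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur.

Adding design points can only shrink the event $\mathcal A_h$. So for all large $j$, we have $d(\mathcal E_m,\mathcal E)\le h_j$ whenever $2^{-j-1}<t_m\le2^{-j}$. Lemma 6(iii) bounds the other directed distance. ∎

*Proof of Corollary 4.* Suppose $\mathcal A_h$ fails and $\varepsilon<\mu h^2/8$. Then every design point farther than $h$ from $\mathcal E$ is also dominated in the estimated objectives. Hence
$$\mathrm P\{d(\hat{\mathcal E}_m(n),\mathcal E)>h\}\le\mathrm P(\mathcal A_h)+\mathrm P\{\sqrt{8\varepsilon/\mu}\ge h\}.$$
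Integrate over $h$ using (4), and apply Lemma 6(iii). ∎

## 6 CONCLUDING REMARKS

For two smooth, strongly convex objectives with an interior efficient set, random position lowers the expected error bound for every design from $\sqrt t$ to $t^{q/(q+3)}$ once $q\ge4$. Spherical problems show that no larger exponent follows from dispersion alone, and that the exponent $1/2$ cannot be improved in dimensions two and three.

Several questions remain. For three or more objectives we prove only the upper bound, and we do not know whether the exponent $q/(q+3k)$ is sharp when $q>3k$. We have not optimized the constants or their dependence on $q$, and we do not treat efficient sets that meet the boundary of $\mathcal X$.
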